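# The Critical Number of Local Regions for Enhancing Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Region (LR) based Kernel Density Estimator (KDE) cuts the line into $Q$ intervals and gives the samples in each interval a common bandwidth. Boedihardjo, Lu, and Wang gave a criterion for it to improve on the standard KDE, but their error formula omits the bias created at the cuts. We study how many regions are needed to bring the true mean integrated squared error below that of the best global bandwidth. For $n$ independent samples from a smooth density that is positive exactly on a bounded interval, and a bounded symmetric unimodal kernel of compact support, the ratio of the optimal errors tends to one if and only if $Q=o(n^{1/5})$. For the Gaussian kernel and smooth positive densities with Student-type tails of index $p>1$, the limiting ratio drops from one to zero as the growth exponent of $Q$ crosses $2(p-1)/(10p+5)$. For finite normal mixtures, it drops at exponent $1/5$. The lower bounds allow the regions and bandwidths to depend on both the sample and the true density. The matching constructions use the true density.

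Additional Key Words and Phrases: Local regions, sample-point estimator, piecewise constant bandwidth, oracle error

## 1. INTRODUCTION

A density may call for different amounts of smoothing in different places, but a stream processor cannot afford to compute a bandwidth for every sample. The LR-based KDE of Boedihardjo et al. [2008, 2014] is a compromise. For i.i.d. samples $z_1,\dots,z_n$ with density $f$, it is

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_{h(z_i)}(x-z_i),\qquad K_t(x)=t^{-1}K(x/t),\tag{1}$$

where $h$ is constant on each of $Q$ intervals. The number $Q$ governs the cost of storing and retrieving bandwidths, and $Q=1$ gives the standard KDE.

The main theorem of Boedihardjo et al. [2014, Theorem 4.3] addresses when this estimator has smaller error than the standard KDE. It treats a given partition, applies Scott's Rule to both estimators, and compares asymptotic formulas for the Mean Integrated Squared Error (MISE). We address the same question for the true MISE, over all partitions and all bandwidths. The kernel is Gaussian, or bounded, symmetric, unimodal, and compactly supported. The density is smooth and positive on finitely many intervals; Section 4 gives the precise assumptions. The contributions are the following.

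1. *Exact error reduction with few regions.* Below an explicit tail-dependent bound on $Q$, we find the limiting ratio between the best LR error and the best global error (Theorem 4.1). A gain can come only from cuts at zeros of $f$. This holds for every way of choosing the regions and bandwidths from the data.
2. *A sharp threshold.* Any fixed positive multiple of $n^{1/5}$ regions achieves a strictly smaller ratio (Theorem 5.1). When $f$ and $K$ have compact support, the threshold is therefore exactly of order $n^{1/5}$.
3. *Critical exponents for unbounded support.* The limiting ratio drops from one to zero at $Q=n^{1/5+o(1)}$ for finite normal mixtures. For the Gaussian kernel and smooth power tails of index $p>1$, it drops at $Q=n^{2(p-1)/(10p+5)+o(1)}$ (Theorem 6.1).
4. *A correction.* With fixed cuts and bandwidths proportional to $n^{-1/5}$, a bandwidth jump where $f>0$ produces a MISE of order $n^{-1/5}$ (Lemma 4.1). Hence the earlier criterion does not imply a reduction of the true MISE.

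Sections 2 and 3 give background and related work. Section 4 proves the lower bounds, and Section 5 gives the constructions. Section 6 combines them, and Section 7 concludes.

## 2. BACKGROUND

Write $\|\cdot\|$ for the $L^2$ norm, $\varepsilon=n^{-1/5}$, and $\upsilon=\int u^2K(u)\,du$. A subscript on a kernel denotes rescaling as in Equation (1), and $K_0$ is the unit mass $\delta_0$. Let $\mathrm{ISE}(h)=\|\hat f_h-f\|^2$ and $\mathrm{MISE}(h)=\mathbb E\,\mathrm{ISE}(h)$. For deterministic $h$, the integrated variance is at most $n^{-1}\|K\|^2\int f/h$.

We use the associated kernel $\psi(u)=\int_{|u|}^\infty(t-|u|)K(t)\,dt$, a device that goes back to Bretagnolle and Huber [1979]. It is even, nonnegative, and nonincreasing in $|u|$. For our kernels,

$$\int\psi=\upsilon/2,\qquad \psi''=K-\delta_0,\qquad \psi+|\psi'|\le CK.\tag{2}$$

The inequality follows from monotonicity for compactly supported kernels and from the boundedness of the Mills ratio for the Gaussian kernel. Derivatives at corners are taken from the right. Equation (2) gives

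$$K_t*f-f=t^2\,\psi_t*f''.\tag{3}$$

A global bandwidth $t$ thus has MISE $t^4\|\psi_t*f''\|^2+\|K\|^2/(nt)+O(1/n)$. By Plancherel's identity, the first term tends to zero only if $t\to0$. Moreover,

$$\min_{a>0}\Big(\frac{\upsilon^2a^4A}{4}+\frac{B\|K\|^2}{a}\Big)=\frac54(\upsilon^2A)^{1/5}(B\|K\|^2)^{4/5}.\tag{4}$$

The best global MISE is therefore $(c_*+o(1))\varepsilon^4$, where $c_*$ is the value of Equation (4) at $A=\|f''\|^2$ and $B=1$.

Scott's Rule assigns a bandwidth proportional to $\sigma_jn_j^{-1/5}$ to a region with $n_j$ samples and standard deviation $\sigma_j$. With $\sigma$ the overall standard deviation and $C_K$ a kernel constant, the criterion of Boedihardjo et al. [2014] for an error reduction is

$$\Big(n^{6/5}\sigma^4-\Big(\sum_jn_j^{3/5}\sigma_j^2\Big)^2\Big)\|f''\|^2>C_K\Big(\sum_j\frac{n_j^{6/5}}{\sigma_j}-\frac{n^{6/5}}{\sigma}\Big).\tag{5}$$

## 3. RELATED WORK

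Earlier work on Equation (1) can be grouped by the form of the bandwidth function.

### 3.1. Smooth and Unrestricted Bandwidths

Abramson [1982] observed that $h\propto f^{-1/2}$ removes the leading bias. Hall [1990] gave bias expansions of arbitrary order, Jones et al. [1994] studied further bias reductions, and Giné and Sang [2010] proved uniform rates. Terrell and Scott [1992] and Hall [1992] showed that distant samples with large bandwidths can dominate the error. Devroye and Lugosi [2000] proved that unrestricted variable bandwidths cannot be tuned to within a constant of the optimal $L^1$ error for all densities. Our constructions use Abramson's idea of flattening $h^2f$, Hall's expansion, and the nonlocal effect identified by Terrell and Scott.

### 3.2. Bandwidths with Finitely Many Parameters

Apart from the LR papers, the closest work is that of Sain and Scott [1996]. They derived an exact MISE for a binned estimator with one bandwidth per bin and studied its optimal bandwidths. Hazelton [2003] used spline bandwidth functions. Devroye et al. [2000] gave $L^1$ guarantees for selecting from parametrized families of variable kernel estimates. Marchette et al. [1996] combined several bandwidths through smooth mixture weights, which avoids cuts and falls outside the class studied here.

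To our knowledge, none of these works determines how many pieces a bandwidth function needs in order to improve on the best global bandwidth.

## 4. LOCAL REGION PROPERTIES

This section shows that an accurate LR-based KDE with few regions must use essentially one bandwidth on each interval where $f$ is positive.

*Assumptions on the Kernel.* $K$ is a bounded, even probability density that is nonincreasing on $[0,\infty)$. Either it is supported in $[-1,1]$, and we set $T_n=1$, or it is the standard Gaussian density, and we set $T_n=\sqrt{\log n}$.

*Assumptions on the Density.* $f$ belongs to the Sobolev space $H^2(\mathbb R)$. The set $\Omega=\{f>0\}$ has finitely many components $\Omega_1,\dots,\Omega_m$, listed from left to right, and $f''$ is continuous on $\Omega$.

These assumptions hold throughout. They imply that $f$ and $f'$ tend to zero at both ends of each $\Omega_i$. Hence $f1_{\Omega_i}\in H^2(\mathbb R)$, and $f''>0$ somewhere in each $\Omega_i$. Let $P$ be the law with density $f$ and $P_n$ the empirical measure.

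*Definition 4.1 (Error Ratios).* Let $\mathcal H_Q$ be the set of positive step functions on $\mathbb R$ with at most $Q$ pieces. The pieces are the *regions*, and their finite endpoints are the *cuts*. Define

$$\overline r_n(Q)=\frac{\inf_{h\in\mathcal H_Q}\mathrm{MISE}(h)}{\inf_{h\in\mathcal H_1}\mathrm{MISE}(h)},\qquad \underline r_n(Q)=\frac{\mathbb E\inf_{h\in\mathcal H_Q}\mathrm{ISE}(h)}{\inf_{h\in\mathcal H_1}\mathrm{MISE}(h)}.$$

Then $\underline r_n\le\overline r_n\le1$, and $\underline r_n$ is a lower bound for every data-driven choice of $h\in\mathcal H_Q$. The inner infimum is measurable because rational cuts and bandwidths suffice.

*Definition 4.2 (Reduction Factor).* For a union $G$ of components, let $w(G)=\int_G(f'')^2/\|f''\|^2$. Define

$$\gamma_Q=\min\sum_GP(G)^{4/5}w(G)^{1/5},$$

where the minimum is over divisions of $\Omega_1,\dots,\Omega_m$ into at most $Q$ groups of consecutive components.

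*Definition 4.3 (Tail Scale).* Define $\eta_n\ge\varepsilon$ by

$$\eta_n^2=\inf_{L\ge1}\big\{L^{3/2}\varepsilon^2+L\,P(|z|>L)\big\}.\tag{6}$$

### 4.1. Error at a Cut

We begin with the term that is missing from the earlier analysis.

**LEMMA 4.1 (MISE FOR FIXED CUTS).** *Fix cuts $c_1<\dots<c_{Q-1}$ and constants $a_j>0$, and give region $j$ the bandwidth $a_j\varepsilon$. Then*

$$\mathrm{MISE}(h)=\varepsilon\sum_jf(c_j)^2\,\big\|\psi'(\cdot/a_{j+1})-\psi'(\cdot/a_j)\big\|^2+o(\varepsilon).$$

PROOF. Let $\varphi$ be $f$ times the indicator of one region. By Equation (2), $K_t*\varphi-\varphi=\psi'(\cdot/t)*\varphi'$. The distributional derivative $\varphi'$ consists of an $L^2$ function, which contributes $O(t)$ in norm, and point masses at the ends of the region. Up to $O(\varepsilon)$ in $L^2$, the bias is therefore

$$\sum_jf(c_j)\Big[\psi'\Big(\frac{x-c_j}{a_{j+1}\varepsilon}\Big)-\psi'\Big(\frac{x-c_j}{a_j\varepsilon}\Big)\Big].$$

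Different summands have inner product $o(\varepsilon)$, and the integrated variance is $O(\varepsilon^4)$. □

For example, cut $\frac12N(-M,1)+\frac12N(M,4)$ at zero and apply Scott's Rule with the population values of $n_j/n$, $\sigma_j$, and $\sigma$. For large fixed $M$, Equation (5) holds, because $\sigma\to\infty$ with $M$ while $\sigma_1\to1$ and $\sigma_2\to2$. However, $a_1\ne a_2$ and $f(0)>0$. The MISE is then of order $n^{-1/5}$, against $n^{-4/5}$ for the standard KDE.

### 4.2. Sampling Fluctuations

To cover data-dependent regions, we isolate properties of the sample that do not involve $h$. Let $\nu=P_n-P$ and $\Delta=\sup_x|\nu(-\infty,x]|$. Fix a smooth even probability density $k$ supported in $[-1,1]$. Put $Y_\theta=k_{\theta\varepsilon}*\nu$, where $\theta$ always denotes a rational number in $(0,1]$.

The Hardy–Littlewood maximal operator $\mathcal M$ is bounded on $L^2$. It also dominates, up to a constant, convolution with every rescaling of a kernel that has an integrable even decreasing majorant [Stein 1970]. Applying this to $K(u)$ and $uK(u)$ gives, for $t,t'\ge0$,

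$$|K_t*Y_\theta|\le C\mathcal MY_\theta,\qquad |K_t*Y_\theta-K_{t'}*Y_\theta|\le C|t-t'|\,\mathcal M(Y_\theta').\tag{7}$$

Call a sequence of samples *regular* if all points lie in $\Omega$, $\Delta=o(\varepsilon^2)$, and, for each $\theta$, each $a\ge0$, and each interval $J$ with rational endpoints,

$$\|Y_\theta\|+\|Y_\theta\|_4+\varepsilon\|Y_\theta'\|=O(\varepsilon^2),\tag{8}$$

$$\varepsilon^{-4}\int_J(K_{a\varepsilon}*Y_\theta)^2\to\|K_a*k_\theta\|^2P(J).\tag{9}$$

**LEMMA 4.2 (REGULAR SAMPLES).** *Suppose events $\mathcal A_n$ have probability at least $c>0$ along a subsequence. Then, for all large $n$ in that subsequence, samples can be chosen from $\mathcal A_n$ to form a regular sequence.*

PROOF. We use standard moment calculations, as in Hall [1982]. For $\varphi\in L^1\cap L^\infty$, put $Z_i=\varphi_\varepsilon(\cdot-z_i)-\varphi_\varepsilon*f$. In $L^2(J)$, with $J=\mathbb R$ allowed,

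$$\|Z_1\|_J^2\le C/\varepsilon,\qquad \varepsilon\,\mathbb E\|Z_1\|_J^2\to\|\varphi\|^2P(J),\qquad \mathbb E\langle Z_1,Z_2\rangle_J^2\le\|f\|_\infty\|\varphi\|_1^2\,\mathbb E\|Z_2\|_J^2.$$

Thus $\varepsilon^{-4}\int_J(\varphi_\varepsilon*\nu)^2$ has mean tending to $\|\varphi\|^2P(J)$ and variance $O(n^{-1}+\varepsilon)$. Expanding the fourth moment gives

$$\mathbb E\|\varphi_\varepsilon*\nu\|_4^4\le C\big((n\varepsilon)^{-3}+(n\varepsilon)^{-2}\big)=O(\varepsilon^8).$$

Apply these facts to $k_\theta$, $(k_\theta)'$, and $K_a*k_\theta$ with rational $a$. By Markov's inequality, the constants in Equation (8) can be chosen so that all those bounds hold together with probability at least $1-c/2$. The countably many limits in Equation (9) hold in probability, and $\Delta=O_P(n^{-1/2})$. A diagonal argument gives events of probability tending to one on which these limits and $\Delta=o(\varepsilon^2)$ hold. Intersect these events with $\mathcal A_n$. Finally, Equations (7) and (8) extend Equation (9) to all real $a\ge0$. □

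### 4.3. Point-Wise Behavior Away from the Cuts

In Lemmas 4.3–4.7, we fix a regular sequence of samples and functions $h=h_n\in\mathcal H_{Q_n}$ such that

$$\lambda:=Q_nT_n\eta_n\to0,\qquad \|b\|=O(\varepsilon^2),\quad\text{where }b=\hat f_h-f.\tag{10}$$

The argument is now deterministic. The letter $J$ denotes a compact interval in $\Omega$, constants may depend on $J$, and $n$ is large.

Put $d=\lambda^{1/2}/Q_n$, so that $d\to0$ and $d/(T_n\eta_n)\to\infty$. Let $\Gamma_j$ be the set of points farther than $jd$ from every cut. Its complement has measure at most $2j\lambda^{1/2}$. Write $\Gamma=\Gamma_2$, and let $\Gamma^+$ be the $\varepsilon$-neighborhood of $\Gamma$.

**LEMMA 4.3 (BANDWIDTHS AWAY FROM CUTS).** *On $J\cap\Gamma_1$, we have $h\le C\eta_n$.*

PROOF. Fix $x\in J\cap\Gamma_1$ and $L\ge1$. Let $L'=2L+2\max_{y\in J}|y|$ and $\phi(y)=\min(|y-x|,L')-L'$. For a sample $z$, write $t=h(z)$ and $s=z-x$. By Equation (2),

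$$D(z):=(K_t*\phi-\phi)(z)=t\Big[2\psi\Big(\frac st\Big)-\psi\Big(\frac{s-L'}t\Big)-\psi\Big(\frac{s+L'}t\Big)\Big].$$

This is nonnegative if $|s|\le L'/2$, and in particular if $|z|\le L$. It is always at least $-L'$. Since $\phi$ is 1-Lipschitz, we also have $D(z)\ge c_0\min(t,1)-2|s|$, where $c_0=\int\min(|u|,1)K(u)\,du$.

Let $r=\min(h(x),d)$. The samples within $c_0r/4$ of $x$ have bandwidth $h(x)$, satisfy $D\ge c_0r/2$, and have empirical mass at least $cr-2\Delta$. On the other hand,

$$\int D\,dP_n=\int\phi b-\int\phi\,d\nu\le (L')^{3/2}\|b\|+2L'\Delta.$$

It follows that $r^2\le C\big(L^{3/2}\varepsilon^2+LP(|z|>L)\big)$, with $C$ independent of $L$. Thus $r\le C\eta_n=o(d)$, which forces $r=h(x)$. □

Let $\xi=\lambda^{1/4}$. Call a sample *wide* if its bandwidth exceeds $\xi$, and *narrow* otherwise. Let $\mu$ be the restriction of $P_n$ to the wide samples, and define

$$\rho(x)=\int K_{h(z)}(x-z)\,\mu(dz),\qquad U(x)=\int h(z)\,\psi\Big(\frac{x-z}{h(z)}\Big)(P_n-\mu)(dz).$$

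The *potential* $U$ is nonnegative and Lipschitz. By Equation (2), it satisfies

$$U''=b-\rho+\mu-\nu\tag{11}$$

in the sense of distributions. Let $S(x)\ge0$ be the contribution to $\hat f_h(x)$ of the samples outside the region containing $x$, and put $v(x)=\upsilon h(x)^2/2$.

**LEMMA 4.4 (LOCAL EXPANSIONS).** *Uniformly on $J\cap\Gamma_1$, we have $\rho\le S$, $v\le C(U+\varepsilon^2)$, and*

$$U=v\,(f+o(1))+O(\xi^2S)+o(\varepsilon^2),\tag{12}$$

$$U'=v\,(f'+o(1))+O(\xi S)+o(\varepsilon^2).\tag{13}$$

*Uniformly for $x\in J\cap\Gamma^+$,*

$$k_{\theta\varepsilon}*b=v\,(f''+o(1))+K_{h(x)}*Y_\theta+k_{\theta\varepsilon}*S+o(\varepsilon^2).\tag{14}$$

PROOF. Let $x\in J\cap\Gamma_1$ and $t=h(x)$. By Lemma 4.3, $t\le C\eta_n\le\xi$. The samples in the region of $x$ are therefore narrow, and $\rho(x)\le S(x)$. By Equation (2), the other regions contribute between $0$ and $C\xi^2S(x)$ to $U(x)$, and at most $C\xi S(x)$ in absolute value to $U'(x)$.

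In the contributions of the region of $x$ to $U$, $U'$, and $\hat f_h$, extend the sum to all samples, keeping the bandwidth $t$. For a compactly supported kernel, this changes nothing. For the Gaussian kernel, the change is at most $Ct^{-1}K(d/t)=o(1/n)$, because $d\ge\varepsilon$ and $d/(t\sqrt{\log n})\to\infty$.

The three extended sums are

$$t^2\psi_t*f+O(\Delta),\qquad t^2\psi_t*f'+O(\Delta),\qquad f+t^2\psi_t*f''+K_t*\nu.$$

Here we used Equation (3) and the bounded variation of $\psi$ and $\psi'$. Also, $\psi_t*f^{(j)}\to\upsilon f^{(j)}/2$ uniformly on $J$ for $j\le2$. This proves Equations (12) and (13). It also gives the bound on $v$, since the other regions contribute nonnegatively to $U$.

For Equation (14), use the third expansion on a slightly larger interval and convolve with $k_{\theta\varepsilon}$. This is valid because the $\varepsilon$-neighborhood of any point of $\Gamma^+$ lies in $\Gamma_1$ and in a single region. □

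### 4.4. Rigidity of the Bandwidth

Between cuts, the expansions make $U/f$ nearly constant. Across cuts, Equation (11) prevents $U'$ from being large on a short set. We first use these facts to bound $U$.

**LEMMA 4.5 (ORDER OF THE POTENTIAL).** *For every $J$,*

$$\sup_J(U+|U'|)+\sup_{J\cap\Gamma_1}v+\int_{J\cap\Gamma}S=O(\varepsilon^2),\qquad \int_{J\setminus\Gamma}\rho=o(\varepsilon^2).$$

PROOF. Enlarge $J$ so that its interior contains the original interval and an interval on which $f''\ge c>0$. Put $W=|k_\varepsilon*b|+C\mathcal MY_1+\varepsilon^2$. Its $L^2$ norm on bounded sets is $O(\varepsilon^2)$. On $\Gamma^+$, in a neighborhood of $J$, Equations (7) and (14) give

$$k_\varepsilon*S+v\,(f''+o(1))\le W.\tag{15}$$

Fix a small $\ell>0$. Below, $C_\ell$ may depend on $\ell$, but $C$ does not.

*Step 1: Anchor points.* The middle half of any subinterval of $J$ of length $\ell$ contains a point $x\in\Gamma_3$ with $W(x)\le C_\ell\varepsilon^2$. Some $y$ within $\varepsilon$ of $x$ satisfies $S(y)\le k_\varepsilon*S(x)$. Then $y\in\Gamma$ and $v(y)=v(x)$. Equation (15) and Lemma 4.4 yield

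$$\rho(y)+|U'(y)|\le C_\ell\varepsilon^2+CU(y).\tag{16}$$

Call $y$ an *anchor*. Where $f''\ge c$, Equation (15) gives $v(y)+S(y)=O(\varepsilon^2)$. By Equation (12), there is thus a point in that part of $J$ at which $U=O(\varepsilon^2)$.

*Step 2: Bounds between anchors.* Choose an anchor in every second cell of a grid of mesh $\ell$. Let $I=[y_1,y_2]$ join consecutive anchors, so that $\ell\le|I|\le3\ell$. Put $M_I=\sup_IU$. Integrating Equation (15) over the $\varepsilon$-neighborhood of $I\cap\Gamma$ gives

$$\int_{I\cap\Gamma}\rho\le\int_{I\cap\Gamma}S\le C(\varepsilon^2+M_I).\tag{17}$$

A kernel centered outside $I$ is monotone on $I$, so it is bounded there by the sum of its values at $y_1$ and $y_2$. A kernel centered in $I$ with bandwidth $t>\xi$ has mass at most $C\lambda^{1/2}/t$ in $I\setminus\Gamma$ and at least $c\min(t,\ell)/t$ in $I$. Since $\lambda^{1/2}/\xi\to0$, summing over the wide samples gives

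$$\int_{I\setminus\Gamma}\rho\le o(1)\Big(\int_{I\cap\Gamma}\rho+\rho(y_1)+\rho(y_2)\Big).\tag{18}$$

*Step 3: Propagation.* Since $\mu\ge0$, Equation (11) shows that $U'$ decreases by at most $\int_I(|b|+\rho)+2\Delta$ over any subinterval of $I$. Compare $U'(x)$ with $U'(y_1)$ and $U'(y_2)$, and apply Equations (16)–(18). The result is

$$\sup_I|U'|\le C_\ell\varepsilon^2+CM_I.\tag{19}$$

If $3\ell C\le1/2$, this gives $M_I\le2\inf_IU+O(\varepsilon^2)$. The number of intervals $I$ is bounded in $n$, so the bound $U=O(\varepsilon^2)$ from Step 1 propagates to all of them. For small $\ell$, they cover the original interval. The remaining claims follow from Equations (16)–(19) and Lemma 4.4. □

**LEMMA 4.6 (ONE BANDWIDTH PER COMPONENT).** *Along a subsequence, there are constants $a_1,\dots,a_m\in[0,\infty)$ such that, on every $J\subset\Omega_i$, $\varepsilon^{-2}U\to\upsilon a_i^2f/2$ uniformly and $h/\varepsilon\to a_i$ in measure.*

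PROOF. By Equations (12) and (13) and Lemma 4.5, $fU'-f'U=O(\xi S)+o(\varepsilon^2)$ on $J\cap\Gamma$. On $J\setminus\Gamma$, whose measure tends to zero, the same expression is $O(\varepsilon^2)$. Hence $\int_J|(U/f)'|=o(\varepsilon^2)$.

Choose a subsequence along which $\varepsilon^{-2}U/f$ converges at one point of each component. This gives the first claim. Equation (12) then gives $\int_{J\cap\Gamma}|\varepsilon^{-2}v-\upsilon a_i^2/2|\to0$, which proves the second. □

### 4.5. Global Accuracy

Wide samples could still alter the bias from a distance, particularly from the tails or from near the zeros of $f$. We exclude this by conservation of mass. For constants $a_1,\dots,a_m$, write

$$\beta=\frac\upsilon2\sum_ia_i^2f''1_{\Omega_i}=\Big(\frac\upsilon2\sum_ia_i^2f1_{\Omega_i}\Big)''.$$

Along the subsequence of Lemma 4.6, Equations (7), (8), and (14) give

$$\varepsilon^{-2}\big(k_{\theta\varepsilon}*b-k_{\theta\varepsilon}*S-K_{a_i\varepsilon}*Y_\theta\big)\to\beta\quad\text{in measure on }J\subset\Omega_i.\tag{20}$$

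**LEMMA 4.7 (LIMITING BIAS).** *Along a further subsequence, $\varepsilon^{-2}b\to\beta$ weakly in $L^2(\mathbb R)$, and $\int_{J\cap\Gamma}S=o(\varepsilon^2)$ for every $J$.*

PROOF. By Equation (10), we may assume that $\varepsilon^{-2}b$ converges weakly to $\beta+e$ for some $e\in L^2(\mathbb R)$.

*Step 1: The excess $e$ is nonnegative.* The function $\bar S=k_\varepsilon*(S1_\Gamma)$ equals $k_\varepsilon*S$ on $\Gamma_3$ and vanishes off $\Gamma^+$. By Equation (15) and Lemma 4.5, $\bar S\le W+C\varepsilon^2$ on $J$. Hence Equation (20) with $\theta=1$ holds with $\bar S$ in place of $k_\varepsilon*S$. Its left side is then bounded in $L^2(J)$, so the convergence holds in $L^1(J)$.

For a smooth compactly supported $\phi$, we have $|\int\phi\,(K_{a_i\varepsilon}*Y_1)|\le\Delta\|\phi'\|_1=o(\varepsilon^2)$. Also, $k_\varepsilon*\phi\to\phi$ uniformly. For nonnegative $\phi\in C_c^\infty(\Omega)$, we obtain

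$$\limsup\varepsilon^{-2}\int\phi\rho\ \le\ \lim\varepsilon^{-2}\int_\Gamma\phi S\ =\ \int\phi e.\tag{21}$$

The inequality uses $\rho\le S$ on $\Gamma$ and Lemma 4.5. Thus $e\ge0$ on $\Omega$. Off $\Omega$, we have $\beta=0$ and $b=\hat f_h\ge0$, so $e\ge0$ there too.

*Step 2: Wide samples have negligible mass inside $\Omega$.* Let $\phi\in C_c^\infty(\mathbb R)$ be such that $\phi''$ vanishes near $\partial\Omega$, and test Equation (11) against $\phi$. Inside $\Omega$, use Lemma 4.6. Off $\Omega$, use $U\le C\xi^2\hat f_h=C\xi^2b$. This gives

$$\varepsilon^{-2}\Big(\int\phi\rho-\int\phi\,d\mu\Big)\to\int\phi e.\tag{22}$$

Comparison with Equation (21) shows that $\mu(J)=o(\varepsilon^2)$ for every $J$.

*Step 3: The excess vanishes.* Take $A$ with $\partial\Omega\subset(-A,A)$, and take $0\le\phi\le1$ with $\phi=1$ on $[-A,A]$. Let $\Lambda$ be so large that $\phi$ is supported in $[-\Lambda/2,\Lambda/2]$. The expression in parentheses in Equation (22) equals

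$$\int(K_{h(z)}*\phi-\phi)(z)\,\mu(dz).$$

Samples with $|z|\le A$ contribute at most zero. Those with $A<|z|\le\Lambda$ lie in a compact subset of $\Omega$ and contribute $o(\varepsilon^2)$ by Step 2.

Samples with $z>\Lambda$ occur only if $[A,\infty)\subset\Omega$. Their kernels are nondecreasing on $(-\infty,\Lambda]$, so they contribute at most $2\Lambda^{-1}\|\phi\|_1\int_{\Lambda/2}^\Lambda\rho$. By Equation (21) and the Cauchy–Schwarz inequality, this is at most $\big(2\Lambda^{-1/2}\|\phi\|_1\|e\|+o(1)\big)\varepsilon^2$. Samples with $z<-\Lambda$ are treated in the same way.

Letting $\Lambda\to\infty$ gives $\int\phi e\le0$. Since $e\ge0$ and $A$ is arbitrarily large, $e=0$. Equation (21) now gives the claim about $S$. □

### 4.6. Exact Error Reduction with Few Regions

The preceding lemmas identify the best possible error.

**THEOREM 4.1 (ERROR REDUCTION WITH FEW REGIONS).** *Under the assumptions of this section, if $Q_nT_n\eta_n\to0$, then*

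$$\underline r_n(Q_n)=\gamma_{Q_n}+o(1),\qquad \overline r_n(Q_n)=\gamma_{Q_n}+o(1).$$

*For $Q\ge2$, we have $\gamma_Q<1$ if and only if $P(\Omega_i)\ne w(\Omega_i)$ for some $i$. In particular, $\gamma_Q=1$ when $\{f>0\}$ is an interval.*

PROOF. By passing to subsequences, we may assume that $\min(Q_n,m)$ equals a constant $Q$.

*Upper bound.* Take an optimal grouping in Definition 4.2, and place cuts at zeros of $f$ between the groups. Give $\Omega_i$ the bandwidth $a_i\varepsilon$, with $a_i$ constant within each group. Applying Equation (3) to each $f1_{\Omega_i}$ shows that the bias is $\varepsilon^2(\beta+o(1))$ in $L^2$. Hence $\limsup\varepsilon^{-4}\mathrm{MISE}$ is at most

$$\|\beta\|^2+\|K\|^2\sum_iP(\Omega_i)/a_i.\tag{23}$$

By Equation (4), the best constants make this equal to $c_*\gamma_Q$.

*Lower bound.* Fix $\zeta>0$. Suppose that the event $\inf_{\mathcal H_{Q_n}}\mathrm{ISE}<(c_*\gamma_Q-\zeta)\varepsilon^4$ has probability not tending to zero. Lemma 4.2 supplies regular samples and functions $h_n$ whose ISE satisfies this bound. Equation (10) holds, so Lemmas 4.6 and 4.7 apply. Weak convergence gives

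$$\varepsilon^{-4}\|b\|^2=\|\beta\|^2+\|\varepsilon^{-2}b-\beta\|^2+o(1)\ \ge\ \|\beta\|^2+\|k_{\theta\varepsilon}*(\varepsilon^{-2}b-\beta)\|^2+o(1).$$

Choose compact intervals $J_i\subset\Omega_i$ with rational endpoints. By Lemma 4.7, $\int_{J_i\cap\Gamma_3}k_{\theta\varepsilon}*S=o(\varepsilon^2)$. Equation (20) therefore shows that

$$k_{\theta\varepsilon}*(\varepsilon^{-2}b-\beta)-\varepsilon^{-2}K_{a_i\varepsilon}*Y_\theta\to0\quad\text{in measure on }J_i.$$

The second function is bounded in $L^4$, so deleting a set of vanishing measure does not affect the limit in Equation (9). Consequently,

$$\liminf\varepsilon^{-4}\|b\|^2\ge\|\beta\|^2+\sum_i\|K_{a_i}*k_\theta\|^2P(J_i).$$

Let $\theta\to0$ and $J_i\uparrow\Omega_i$. It follows that every $a_i$ is positive and that the lower limit is at least the value in Equation (23).

By Lemma 4.6, there are points $x_i\in\Omega_i$, depending on $n$, with $h(x_i)/\varepsilon\to a_i$. If $a_i\ne a_{i+1}$, a cut separates $x_i$ from $x_{i+1}$. The sequence $a_1,\dots,a_m$ thus has at most $Q$ constant runs. By Equation (4), the value in Equation (23) is at least $c_*\gamma_Q$, a contradiction. The event therefore has probability tending to zero, and taking expectations proves the lower bound.

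Finally, Hölder's inequality gives $\sum_GP(G)^{4/5}w(G)^{1/5}\le1$, with equality exactly when $P(G)=w(G)$ for every group. If $P(\Omega_i)\ne w(\Omega_i)$ for some $i$, a single cut after the first such component gives strict inequality. □

## 5. LOCAL REGION CONSTRUCTIONS

This section gives two deterministic constructions that improve on the factor $\gamma_m$ when more regions are available.

### 5.1. Thin Regions

The first construction inserts many very thin regions with a fixed large bandwidth. Each removes a small amount of mass locally and spreads it widely. The regions are thin enough that the errors at their two cuts almost cancel.

**LEMMA 5.1 (EFFECT OF THIN REGIONS).** *Fix $a_1,\dots,a_m>0$, $H>0$, and a continuous $q\ge0$ supported in a compact interval $J\subset\Omega_j$. Suppose $N=N_n$ satisfies $\vartheta:=\liminf N\varepsilon\in(0,\infty]$. Then some $h\in\mathcal H_{m+2N}$ satisfies*

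$$\limsup\varepsilon^{-4}\mathrm{MISE}(h)\le\|\beta+K_H*q-q\|^2+\|K\|^2\sum_i\frac{P(\Omega_i)}{a_i}+\frac{C\|q\|_\infty^2}{\vartheta^2},\tag{24}$$

*where $C$ depends only on $K$, $J$, and $a_j$.*

PROOF. Start with bandwidth $a_i\varepsilon$ on $\Omega_i$, and divide $J$ into $N$ equal cells. In each cell $I$, choose an interval of probability $\varepsilon^2\int_Iq$. This is possible once $\varepsilon^2q\le f$. Assign the bandwidth $H$ to the union $B$ of these intervals. For large $n$, bandwidths have only increased, so the variance bound in Equation (23) remains valid.

Put $\tilde q=\varepsilon^{-2}f1_B$. The bias divided by $\varepsilon^2$ is

$$\beta+K_H*\tilde q-K_{a_j\varepsilon}*\tilde q+o(1)\quad\text{in }L^2.$$

The primitive of $\tilde q-q$ is supported in $J$ and bounded by $\|q\|_\infty|J|/N$. Since $K_t$ has total variation at most $2K(0)/t$,

$$\|K_t*(\tilde q-q)\|\le2K(0)\|q\|_\infty|J|^{3/2}/(Nt).$$

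The normalized bias is therefore $\beta+K_H*q-q-K_{a_j\varepsilon}*(\tilde q-q)+o(1)$. The last convolution has norm at most $C\|q\|_\infty/(N\varepsilon)$. It tends weakly to zero, because it is bounded and its primitive tends to zero. Squaring the norm gives Equation (24). □

**THEOREM 5.1 (ERROR REDUCTION WITH MANY REGIONS).** *Under the assumptions of Section 4:*

*(a) If $\liminf Q_nn^{-1/5}>0$, then $\limsup\overline r_n(Q_n)<\gamma_m$.*

*(b) If $f>0$ on $\mathbb R$ and $Q_nn^{-1/5}\to\infty$, then $\overline r_n(Q_n)\to0$.*

PROOF. Take $N=\lfloor(Q_n-m)/2\rfloor$.

(a) Choose the $a_i$ so that Equation (23) equals $c_*\gamma_m$. Take a nonzero continuous $q_0\ge0$ supported in a compact interval of $\Omega$ on which $f''>0$. Since $\|K_H*q_0\|\to0$ as $H\to\infty$, we can fix $H$ with $\langle\beta,K_H*q_0-q_0\rangle<0$. For $q=tq_0$, the right side of Equation (24) is at most $c_*\gamma_m-ct+Ct^2$ with $c>0$. Take $t>0$ small.

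(b) Fix $a_1=a$. Let $0\le\chi\le1$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Put $u=(\|f\|_\infty-f)\chi(\cdot/L)$ and $q=a^2u/H^2$. By Equation (3), as $H\to0$,

$$\beta+K_H*q-q\to\tfrac12\upsilon a^2(f+u)''\quad\text{in }L^2.$$

Now $f+u=f\,(1-\chi(\cdot/L))+\|f\|_\infty\chi(\cdot/L)$, so $\|(f+u)''\|\to0$ as $L\to\infty$. Equation (24) holds with $\vartheta=\infty$ for every fixed $H$ and $L$. Hence $\limsup\overline r_n(Q_n)\le\|K\|^2/(c_*a)$, and $a$ is arbitrary. □

### 5.2. Staircase Regions for Power Tails

Heavy tails permit larger bandwidths and therefore fewer regions. The next construction shows that the tail dependence in Theorem 4.1 is necessary.

*Definition 5.1 (Power Tails).* Let $\langle z\rangle=(1+z^2)^{1/2}$. A smooth density has *power tails of index $p>1$* if $f\asymp\langle z\rangle^{-p-1}$ on $\mathbb R$ and $|f^{(j)}|\le C_jf\langle z\rangle^{-j}$ for every $j$. Put

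$$\alpha_p=\frac{2(p-1)}{5(2p+1)}.$$

Student's density with $p$ degrees of freedom is an example.

**LEMMA 5.2 (MISE OF THE STAIRCASE).** *Let $K$ be Gaussian, and let $f$ have power tails of index $p>1$. For each $\kappa>0$, there is a deterministic $h$ with $O(n^{\alpha_p+2\kappa})$ regions such that*

$$\mathrm{MISE}(h)=O\big(n^{-4/5-4\kappa}+n^{-1+\alpha_p+\kappa}\big).$$

PROOF. With $\chi$ as above, set

$$\tau=n^{-\kappa},\qquad L=n^{4/(10p+5)},\qquad s=\tau L^{-(p-1)/2}=n^{-\alpha_p-\kappa},$$

$$\tilde\chi=\chi(\cdot/L),\qquad g=s\,(f\tilde\chi+L^{-p-1})^{-1/2},\qquad \omega=g/\langle z\rangle.$$

Thus $g$ is a truncated form of Abramson's bandwidth. It satisfies $g\asymp s\min(\langle z\rangle,L)^{(p+1)/2}$, so $\omega\le C\tau$. Fix an integer $r\ge2$ with $\tau^rs^{-1/2}\le1/n$.

For a weight $w$, write $\varphi\in\mathcal S(w)$ if $|\varphi^{(j)}|\le C_jw\langle z\rangle^{-j}$ for all $j\ge0$, uniformly in $n$ and the auxiliary parameters. Our weights are products of powers of $\tau$, $f$, $g$, and $\langle z\rangle$. The chain and product rules give $\tilde\chi\in\mathcal S(1)$ and $g\in\mathcal S(g)$.

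Let $\Psi_t$ be the flow of $\dot z=\tau g(z)$. For $|t|\le1$, we have $\langle\Psi_t(z)\rangle\asymp\langle z\rangle$ and $\Psi_t'=(g\circ\Psi_t)/g$. Induction on the order of differentiation gives $\Psi_t'\in\mathcal S(1)$. Hence, for $\varphi\in\mathcal S(w)$ and $|t|\le1$,

$$\varphi\circ\Psi_t\in\mathcal S(w),\qquad \varphi\circ\Psi_t-\varphi=\int_0^t(\tau g\varphi')\circ\Psi_{t'}\,dt'\in\mathcal S(w\omega).\tag{25}$$

*Step 1: The regions.* Let $V\in\mathcal S(g^2)$ satisfy $V\asymp g^2$, with $V=g^2$ for $|z|\ge2L$. We choose $V$ in Step 4. Put $c_j=\Psi_j(0)$, and set $h=\sqrt{V(c_j)}$ on $(c_j,c_{j+1}]$ for $j\in\mathbb Z$. Since $V$ is constant for $|z|\ge2L$, the outer intervals merge into two half-lines. As $p>1$, the number of regions is at most

$$4+\int_{-2L}^{2L}\frac{dz}{\tau g}\le\frac C{\tau s}=Cn^{\alpha_p+2\kappa}.$$

The integrated variance is at most $C/(ns)=Cn^{-1+\alpha_p+\kappa}$.

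*Step 2: Cancellation between cuts.* For $0\le\sigma\le1$, put $g_\sigma=(V\circ\Psi_{-\sigma})^{1/2}\in\mathcal S(g)$. Define

$$F_\sigma(t,x)=\tau f(z)g(z)K_{g_\sigma(z)}(x-z)\quad\text{at }z=\Psi_t(0).$$

A change of variables gives $\mathbb E\hat f_h(x)=\int_0^1\sum_jF_\sigma(j+\sigma,x)\,d\sigma$.

The function $F_\sigma$ has the form $\varphi(z)\Phi((x-z)/g_\sigma(z))$, with $\varphi\in\mathcal S(\tau f)$ and $\Phi$ a Schwartz function. The operator $g\,\partial_z$ preserves finite sums of this form. Since $\partial_t=\tau g\,\partial_z$,

$$\int\|\partial_t^rF_\sigma(t,\cdot)\|\,dt\le C\tau^r\int fg^{-1/2}\le C/n.$$

The Euler–Maclaurin formula gives $|\sum_jF(j+\sigma)-\int F|\le C_r\int|F^{(r)}|$ whenever $F$ and its first $r$ derivatives are integrable. Combining it with Minkowski's inequality, we obtain

$$\mathbb E\hat f_h(x)=\int_0^1\!\!\int f(z)K_{g_\sigma(z)}(x-z)\,dz\,d\sigma+O_{L^2}(1/n).$$

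*Step 3: Bias expansion.* We derive the expansion of Hall [1990] with a global remainder. Truncating $K$ to $|u|\le\log n$ changes the last integral by less than any power of $1/n$ in $L^2$.

For such $u$, we have $|ug_\sigma'|\le C\tau\log n\to0$. The map $y\mapsto x=y+ug_\sigma(y)$ is thus a diffeomorphism with $\langle x\rangle\asymp\langle y\rangle$, and the derivative of its inverse lies in $\mathcal S(1)$. Define $\Pi_u\varphi(x)=\varphi(y)/(1+ug_\sigma'(y))$. The truncated inner integral is $\int_{|u|\le\log n}K(u)\Pi_uf\,du$.

Differentiating $\int\phi(y+ug_\sigma(y))f(y)\,dy$ for test functions $\phi$ shows that

$$\partial_u^j\Pi_uf=(-\partial_x)^j\Pi_u(g_\sigma^jf).$$

This is $O(f\omega^j)$, because $\Pi_u(g_\sigma^jf)\in\mathcal S(g^jf)$. Expand in $u$ to order $2r+1$ and integrate against $K$. The remainder is $O(f\omega^{2r+2})$, odd terms vanish, and restoring the full Gaussian moments has a negligible effect. Hence

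$$\mathbb E\hat f_h-f=\tfrac12\big[f\,(V+\mathcal N(V))\big]''+O_{L^2}(1/n),\tag{26}$$

where

$$\mathcal N(V)=\int_0^1\Big[V\circ\Psi_{-\sigma}-V+\frac2f\sum_{j=2}^r\frac{\big((V\circ\Psi_{-\sigma})^jf\big)^{(2j-2)}}{2^jj!}\Big]d\sigma.$$

*Step 4: Choice of $V$.* By Equation (25) and the product rule, $\mathcal N$ maps $\mathcal S(g^2)$ into $\mathcal S(g^2\omega)$. Likewise, if two members of $\mathcal S(g^2)$ differ by an element of $\mathcal S(g^2\omega^j)$, their images differ by an element of $\mathcal S(g^2\omega^{j+1})$.

Define $V_0=g^2$ and $V_{j+1}=g^2-\tilde\chi\,\mathcal N(V_j)$. By induction, $V_{j+1}-V_j\in\mathcal S(g^2\omega^{j+1})$. Therefore $V=V_r=g^2(1+O(\tau))$ meets the requirements of Step 1, and

$$V+\mathcal N(V)=g^2+(1-\tilde\chi)\mathcal N(V)+(V_r-V_{r+1}).$$

The last term contributes $O(f\omega^{r+3})$ to Equation (26), which is $O(1/n)$ in $L^2$. For $|z|\ge L$, the first two terms contribute $O(f\omega^2)=O(\tau^2f)$. For $|z|<L$, the second term vanishes and $fg^2=s^2-L^{-p-1}g^2$, so the contribution is $O(\tau^2L^{-p-1})$. The integrated squared bias is thus

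$$O(\tau^4L^{-2p-1}+n^{-2})=O(n^{-4/5-4\kappa}+n^{-2}).$$

Adding the variance from Step 1 completes the proof. □

## 6. THE CRITICAL NUMBER OF REGIONS

The lower bounds and constructions combine into the main result.

**THEOREM 6.1 (CRITICAL NUMBER OF LOCAL REGIONS).** *Let $K$ and $f$ satisfy the assumptions of Section 4, and let $r_n$ denote either $\underline r_n$ or $\overline r_n$.*

*(i) If $K$ and $f$ have compact support and $Q_n\ge m$, then*

$$r_n(Q_n)\to\gamma_m\iff Q_n=o(n^{1/5}).$$

*Here $\gamma_m=1$ when $\{f>0\}$ is an interval.*

*(ii) If $f$ is a finite normal mixture, then $r_n(Q_n)\to1$ when $Q_n=o\big(n^{1/5}(\log n)^{-3/8}/T_n\big)$, and $r_n(Q_n)\to0$ when $Q_nn^{-1/5}\to\infty$.*

*(iii) If $K$ is Gaussian and $f$ has power tails of index $p>1$, then*

$$r_n(\lfloor n^\alpha\rfloor)\to\begin{cases}1,&0\le\alpha<\alpha_p,\\[2pt]0,&\alpha>\alpha_p.\end{cases}$$

PROOF. (i) A fixed large $L$ in Equation (6) gives $\eta_n=O(n^{-1/5})$, so Theorem 4.1 applies when $Q_n=o(n^{1/5})$. Otherwise, apply Theorem 5.1(a) along a subsequence.

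(ii) Taking $L=C\sqrt{\log n}$ with $C$ large gives $\eta_n=O(n^{-1/5}(\log n)^{3/8})$. Apply Theorems 4.1 and 5.1(b) with $m=1$.

(iii) Taking $L=n^{4/(10p+5)}$ gives $\eta_n=O(n^{-\alpha_p})$, so Theorem 4.1 covers $\alpha<\alpha_p$. For $\alpha>\alpha_p$, choose $\kappa>0$ with $\alpha_p+2\kappa<\min(\alpha,1/5)$. Lemma 5.2 then gives a MISE of $o(n^{-4/5})$ with at most $n^\alpha$ regions. □

For a normal mixture, part (ii) shows that no rule with a bounded number of regions improves asymptotically on the best global bandwidth. This includes the rule of one region per mode. The finite-sample gains reported by Boedihardjo et al. [2014] are compatible with this conclusion. Their global baselines use Scott's Rule, and the cut term in Lemma 4.1 carries the factor $f(c_j)^2$, which is extremely small between well-separated modes.

## 7. CONCLUSION

Under the assumptions of Section 4, an LR-based KDE with $o(1/(T_n\eta_n))$ regions can reduce the optimal global MISE by exactly the asymptotic factor $\gamma_Q$. The number of regions needed to do better is of order $n^{1/5}$ for compactly supported densities and kernels. Its growth exponent is $1/5$ for finite normal mixtures, and $\alpha_p$ for smooth power tails of index $p>1$ with the Gaussian kernel.

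The threshold is not determined up to constants in the last two cases. A logarithmic gap remains for normal mixtures, and for power tails we identify only the exponent. The constructions also use $f$, and we have not shown that a one-pass data-driven algorithm attains them.
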